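# Quantifying the Value of Delay in Policy Administration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a policy administrator can save by postponing decisions. Zhang and Fong model the administration of domain-based policies as active learning. They require the policy to be correct before each new entity is admitted, and they ask whether slower convergence can lower the query cost. We answer this question for organizations with finitely many protection domains, measuring the long-run cost per entity and allowing $o(n^2)$ errors on $n$ entities.

Suppose the policy is due only after every $b$th arrival. Over policies with at most $m$ domains, the largest factor that a deterministic learner can save is then $\Theta(\min\{b,\log m/\log\log m\})$. The extremal policies are explicit and use $O(\log m)$ access rights. No schedule fixed in advance saves more than $O(\log m/\log\log m)$. With a single access right and large enough batches, the saving can still be $\Omega((\log m)^{1/3}/\log\log m)$. For randomized learners the factor is at most 2, and this is tight.

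## 1 Introduction

An access control policy has to keep up with the organization it protects. Whenever a user or device arrives, someone must decide what it may do and what may be done to it. Zhang and Fong [14] measure this effort by treating the administrator as a learner who pays one query for each entry of the access control matrix that she deliberates on. With $m$ protection domains, their Conservative Learner classifies each newcomer by a decision tree, using at most $m-1$ queries.

Their learner must finish with one entity before it sees the next. Among their directions for future work is the suggestion that weaker success criteria might reduce query complexity through slower convergence.

There is a reason to doubt this. Decision trees satisfy a *direct sum theorem*: solving $b$ independent instances deterministically costs exactly $b$ times as much as solving one [8]. An access control query, however, mentions *two* entities. An administrator who waits can ask about two unclassified entities at once. One might guess that this saves at most a factor of two. The guess is right for randomized learners and wrong for deterministic ones.

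All our results concern the optimal long-run cost per entity for a given finite summary, with $o(n^2)$ errors allowed and deadlines fixed in advance. Our contributions are as follows.

1. We construct policies with $O(\log m)$ access rights for which batches of size $b$ reduce the deterministic cost by a factor $\Omega(\min\{b,\log m/\log\log m\})$. For fixed $b$ the factor tends to $b$, so a whole batch costs about as much as one entity (Theorem 5.3).
2. We show that the saving is unbounded even with one access right (Theorem 5.5).
3. We prove a lower bound on cost, valid for every policy and schedule, that matches the first construction (Theorem 6.4 and Corollary 6.5).
4. We show that randomized learners save at most a factor of 2, which is tight (Theorem 6.1). For some policies, no schedule improves the coefficient $m-1$ at all (Proposition 6.2).

§2 reviews the model and §3 adds schedules to it. §4 establishes the baseline. §5 gives the constructions and §6 the limits. Related work is discussed in §7, and §8 concludes.

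## 2 Learning Domain-Based Policies: A Review

We recall the setting of [13, 14]. Logarithms written $\log$ are binary.

**Policies.** An access control matrix is a digraph $G$ whose edges $(u,a,v)$ are labelled by access rights $a$ from a finite set. Two vertices are *indistinguishable* if they have the same labelled adjacency with every vertex. Merging indistinguishable vertices yields the *summary* of $G$, whose vertices are called *domains*. A summary is *irreducible*: its vertices are pairwise distinguishable. A policy $(H',\pi)$ grants $(u,a,v)$ when $(\pi(u),a,\pi(v))$ is an edge of $H'$.

**Queries.** The teacher holds a countably infinite digraph.

- An NVQ reveals a new vertex and starts a new round.
- A CNQ$(u,a,v)$ asks whether an edge between revealed vertices is present.
- An HTQ submits a policy for the revealed vertices and returns all requests on which it errs.

Administration cost is the number of CNQs. Criterion **SC-1** requires each submitted $H'$ to be irreducible and $\pi$ to be surjective. Criterion **SC-2** requires an error-free HTQ in every round. The Tireless Learner of [14] meets both by querying every entry.

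**Tests.** Throughout, $H$ is a finite irreducible digraph with $m\ge2$ domains, and $H(x,a,y)\in\{0,1\}$ indicates an edge. A *test* on an unknown domain $x$ is one of the functions
$$\mathit{to}(a,y)=H(x,a,y),\qquad \mathit{from}(y,a)=H(y,a,x),\qquad \mathit{loop}(a)=H(x,a,x).$$
Given a representative vertex of each domain, a test costs one CNQ. Any two domains differ on some *to* or *from* test.

Let $D(H)$ be the least depth of a tree of tests that identifies every domain. Let $R(H)$ be the least worst-case expected number of tests made by a random such tree. The entropy bound and the removal of redundant tests give
$$\log m\le R(H)\le D(H)\le m-1 .$$

## 3 Policy Administration under a Schedule

An ***$H$-target*** is a sequence $x_1,x_2,\dots$ of domains in which every domain occurs. The teacher reveals vertices $1,2,\dots$ in order, and $(u,a,v)$ is an edge when $H(x_u,a,x_v)=1$. The target does not depend on the learner's coins. Let $Q(n)$ and $\mathit{Err}(n)$ be the numbers of CNQs and of returned errors in the first $n$ rounds.

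**Definition 3.1.** A ***schedule*** is an infinite set $T$ of positive integers. A learner is ***admissible*** for $(H,T)$ if, on every $H$-target:

- it completes every round and obeys SC-1;
- it obtains an error-free HTQ in every round $n\in T$; and
- $\mathbb E\,\mathit{Err}(n)=o(n^2)$.

Its ***rate*** is the supremum over $H$-targets of $\limsup_n \mathbb E\,Q(n)/n$.

Let $A_T(H)$ and $\tilde A_T(H)$ be the infimum rates of deterministic and randomized admissible learners. The subscript $b$ stands for $T=\{b,2b,\dots\}$, and the subscript $*$ for the infimum over all schedules. Thus $A_1$ is the cost under SC-2, and $A_1/A_b$ is the saving from batches of size $b$.

The learner may know $H$. Our lower bounds use neither SC-1 nor the correctness of the HTQ at a deadline. They use only that an HTQ is issued there and that errors are subquadratic.

### 3.1 From Batches to Learners

**Lemma 3.2.** *Suppose a deterministic procedure, given a representative of each domain, determines the domains of any $b$ vertices with at most $q$ CNQs. Then $A_b(H)\le q/b$, by a learner that commits no errors. The same holds for $\tilde A_b$ and always-correct randomized procedures of expected cost at most $q$.*

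*Proof.* Run the Tireless Learner until the summary has $m$ vertices and the round number is a multiple of $b$. This takes finitely many queries. The summary is now isomorphic to $H$. Any isomorphism supplies representatives, since relabelling the target by an automorphism does not change its digraph. Thereafter, apply the procedure to each batch and submit the resulting correct policy. ∎

Knowledge of $H$ is not essential here. A learner can run an optimal procedure for its current summary, and recompute the summary from the error set whenever an HTQ fails. Once every domain has appeared, that summary is $H$. The rate bound is unchanged and only finitely many errors occur. We do not bound computation time as a function of $H$.

### 3.2 Anchors

Our lower bounds must prevent the learner from obtaining classifications free of charge through HTQs. Fix $\ell\ge2$. In an ***anchored*** target, the vertices $\ell,2\ell,\dots$ are *anchors*, and they cycle through the domains in a fixed order. All other vertices are *open*.

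For an open vertex $u$, consider the first HTQ after $u$ arrives.

- Let $\deg(u)$ be the number of CNQs before that HTQ that mention $u$.
- The submitted policy gives $u$ some adjacency with the revealed anchors. The learner's *guess* for $u$ is the domain whose adjacency is nearest to this in Hamming distance, with ties broken in a fixed order.
- We call $u$ *missed* if the guess is not $x_u$.

Let $M(n)$ count the missed vertices up to $n$.

**Lemma 3.3.** *For an admissible learner and an anchored target, $\mathbb E\,M(n)=o(n)$ along $n\in T$. For $n\in T$, the degrees of the open vertices up to $n$ sum to at most $2Q(n)$, and to at most $Q(n)$ under SC-2.*

*Proof.* When $u$ arrives, each domain has at least $\lfloor u/(\ell m)\rfloor$ anchors. Distinct domains therefore differ on at least that many requests involving anchors. By the triangle inequality, missing $u$ causes at least half that many errors between $u$ and anchors. These errors are distinct for distinct $u$, so
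$$\mathit{Err}(n)\ge\sum_{i=1}^{M(n)}\frac12\Big(\frac{i}{\ell m}-1\Big)\ge\frac{M(n)^2}{4\ell m}-\frac n2 .$$
Jensen's inequality gives the first claim. For the second, a CNQ mentions at most two vertices. Under SC-2, the queries counted in $\deg(u)$ all belong to round $u$. ∎

Against a deterministic learner we may build the target adaptively, provided that all answers agree with the final target.

## 4 Punctual Learner

The ***Punctual Learner*** classifies each newcomer at once, using a tree of depth $D(H)$. It is the best deterministic strategy under SC-2, and so it serves as our baseline.

**Theorem 4.1.** $A_1(H)=D(H)$, *and* $D(H)/b\le A_b(H)\le D(H)$.

*Proof.* The upper bounds follow from Lemma 3.2. For the lower bound, let $\ell$ be a multiple of $b$. Call the open multiples of $b$ *live*, and give all other open vertices a fixed domain.

For a set $S$ of domains, let $D(S)$ be the least depth of a tree that separates its members. Every test has an answer under which $D(S)$ falls by at most one. Answer the CNQs about a newly arrived live vertex $u$ in this way. If $\deg(u)<D(H)$, then two domains remain possible at the next HTQ, and we choose one that differs from the guess. Otherwise we choose any consistent domain.

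The queries counted for different live vertices lie in different rounds. Hence at each deadline
$$Q(n)\ge D(H)\big(n/b-n/\ell-M(n)\big).$$
Apply Lemma 3.3 and let $\ell\to\infty$. ∎

## 5 Patient Learner

We now build policies in which a newcomer can frustrate many comparisons with known entities, but two distinct newcomers cannot frustrate each other.

### 5.1 Colours, Names and Hiding

Fix integers $s,g\ge2$. Put $\lambda=\lceil\log((g+1)sg)\rceil$ and $p=2^\lambda$.

**Definition 5.1.** A domain of $H_{s,g}$ is a pair $x=(c(x),K(x))$, consisting of a *colour* $c(x)\in\mathbb Z_s$ and a *key* $K(x)\in\mathbb Z_p^g$. The key has $g$ *slots* of $\lambda$ bits each. The *name* $h(x)$ is the sum of the slots modulo $p$.

We say that $x$ ***hides from*** $y$ if $x=y$, or if $h(y)$ occurs in $K(x)$ while $h(x)$ does not occur in $K(y)$.

There is a right $a_c$ for each colour $c$, and a right $e_i$ for each of the $g\lambda$ bit positions.

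- $(x,a_c,y)$ is an edge iff $c(x)=c$ and $x$ does not hide from $y$.
- $(x,e_i,y)$ is an edge iff $c(y)=c(x)+1$ and bit $i$ is 1 in both keys.

Two facts are immediate.

**(F1)** Distinct domains never hide from each other mutually.

**(F2)** Once $c(x)$ is known, $g\lambda$ tests determine $x$. These are the tests $\mathit{to}(e_i,y)$, where $y$ has colour $c(x)+1$ and all bits 1.

The digraph is irreducible. Domains of equal colour are separated by (F2). If $c(x)\ne c(x')$, choose $y$ whose name is neither $h(x)$ nor a slot of $K(x)$. Then $\mathit{to}(a_{c(x)},y)$ separates $x$ from $x'$.

### 5.2 The Cost of Punctuality

**Lemma 5.2.** $D(H_{s,g})\ge sg$.

*Proof.* In an identifying tree, follow the path on which every test of the form $\mathit{from}(y,a_{c(y)})$ is answered 1 and every other test is answered 0. Suppose the path has fewer than $sg$ tests. We exhibit two domains that follow it.

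Charge $\mathit{to}(a_c,y)$ to colour $c$, charge $\mathit{to}(e_i,y)$ to $c(y)-1$, and charge $\mathit{from}(y,e_i)$ to $c(y)+1$. Some colour $c$ receives at most $g-1$ charges. We build $x$ of colour $c$ as follows.

1. For each test on a right $e_i$ charged to $c$, set the slot containing bit $i$ to zero.
2. For each test $\mathit{to}(a_c,y)$, write $h(y)$ in an unused slot.
3. At least one slot is still unused, so $h(x)$ can be given any value. Choose a value that is neither the name nor a slot of any $y$ mentioned on the path.

Step 3 excludes at most $(g+1)(sg-1)\le p-2$ values. We thus obtain two domains with different names. Let $x$ be either of them.

By step 3, no $y$ mentioned on the path hides from $x$. So $\mathit{from}(y,a_{c'})$ is 1 exactly when $c'=c(y)$. The test $\mathit{to}(a_{c'},y)$ is 0 if $c'\ne c$. It is also 0 if $c'=c$, because $x$ then hides from $y$. A test on $e_i$ charged to $c$ is 0 by step 1, and one charged elsewhere is 0 because the colours do not match. Finally, $H_{s,g}$ has no loops. Both domains therefore reach the same leaf, a contradiction. ∎

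### 5.3 Administration Cost

The ***Patient Learner*** processes a batch as follows.

```
u = first vertex of the batch
for each further vertex v:
    ask CNQ(u, a_c, v) and CNQ(v, a_c, u) for every colour c
    if all answers are 0:
        record that v has the same domain as u
    else:
        take a positive query; it reveals the colour of its source
        identify that source by (F2)
        u = the other vertex
identify u with an optimal decision tree
```

**Theorem 5.3.** *Let $s=g\lceil\log g\rceil$ and $H=H_{s,g}$. Then $H$ has $O(\log m)$ access rights, $g=\Theta(\log m/\log\log m)$, and for every $b$,*
$$\frac{A_b(H)}{A_1(H)}\le\frac1b+O\Big(\frac1g\Big).$$

*Proof.* If all $2s$ answers are 0, then $x_u$ and $x_v$ hide from each other, so they are equal by (F1). The procedure is therefore correct. It uses at most $(b-1)(2s+g\lambda)+D(H)$ queries.

Since $\lambda=\Theta(\log g)$, we have $2s+g\lambda=O(s)$. Lemma 3.2 gives $A_b\le O(s)+D(H)/b$. Theorem 4.1 and Lemma 5.2 give $A_1=D(H)\ge sg$, and the inequality follows. Lastly, $\log m=\log s+g\lambda$ and the number $s+g\lambda$ of rights are both $\Theta(g\log g)$. ∎

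With $b=g$, the cost per entity falls from $\Omega(\log^2m/\log\log m)$ to $O(\log m)$. *The learner gains by letting the answers decide which of two entities is classified next.*

### 5.4 A Single Access Right

With one right, two vertices yield only two bits, so one partner cannot probe every colour. We give each domain a word, and let the first letters at which two words differ select the colour to be probed. A batch with many different letters then exposes a colour. A batch with few different letters is cheap to sort.

In this subsection $s$ is large and even, the colours are $1,\dots,s$, and
$$t=s^2/2,\qquad B=8s^3 .$$

**Lemma 5.4.** *There are an alphabet $\Lambda$ of size $2^s$ and a map $\chi:\Lambda^2\to\{1,\dots,2s\}$ with the following properties.*

- **(P1)** *For any list of at most $t$ letter–colour pairs $(\beta_i,c_i)$, some letter $\alpha$ has $\alpha\ne\beta_i$ and $\chi(\beta_i,\alpha)\ne c_i$ for all $i$.*
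- **(P2)** *If $B$ distinct letters $\alpha$ are given colours $c_\alpha$, then two of them satisfy $\chi(\alpha,\beta)=c_\alpha$ and $\chi(\beta,\alpha)=c_\beta$.*
- **(P3)** *Any two distinct letters $\alpha,\alpha'$ are separated by at least half of all letters $\beta$. Here $\beta$ separates them if, for some colour $c$, exactly one of $\chi(\beta,\alpha)$ and $\chi(\beta,\alpha')$ equals $c$.*

*Proof.* Choose the values of $\chi$ independently and uniformly.

For (P1), fix the list and a letter $\alpha$ outside it. A letter $\beta$ listed with $j$ distinct colours is passed with probability $1-j/(2s)\ge2^{-j/s}$. So $\alpha$ succeeds with probability at least $2^{-t/s}=2^{-s/2}$, independently of other letters. It suffices to consider lists of length $t$, so (P1) fails with probability at most $(s2^s)^t\exp(-(2^s-t)2^{-s/2})=o(1)$.

Property (P2) fails with probability at most
$$(s2^s)^B\big(1-1/(4s^2)\big)^{B(B-1)/2}\le\exp\Big(B\Big(s\ln2+\ln s-\frac{B-1}{8s^2}\Big)\Big)=o(1).$$

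For (P3), each $\beta$ separates a given pair independently with probability $3/4-1/(4s)\ge5/8$. By Hoeffding's inequality, (P3) fails with probability at most $4^s\exp(-2^s/32)=o(1)$. ∎

**Theorem 5.5.** *For infinitely many $m$, there is an $H$ with $m$ domains and one access right such that, for all sufficiently large $b$ (depending on $H$),*
$$A_1(H)/A_b(H)=\Omega\big((\log m)^{1/3}/\log\log m\big).$$

*Proof.* We omit the right from the notation.

*Construction.* Put $L=\lfloor s^2/\log s\rfloor$ and $g=Ls/2$, so that $sg=Lt$. Define keys, names and hiding as in §5.1. A *core* domain is a triple $x=(c(x),K(x),w(x))$ with $w(x)\in\Lambda^L$. For core $x$ and $y$, the edge $(x,y)$ is present iff all of the following hold:

- $w(x)\neq w(y)$;
- the first differing letters, $\alpha$ in $w(x)$ and $\beta$ in $w(y)$, satisfy $\chi(\alpha,\beta)=c(x)$;
- $x$ does not hide from $y$.

We also provide the following *extra tests* on core domains, for all values of their parameters. Bits refer to fixed binary encodings, with keys encoded as before.

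- **(E1)** $c(x)=c$, and bit $i$ of $K(x)$ is 1.
- **(E2)** $K(x)=K$, and bit $i$ of $w(x)$ is 1.
- **(E3)** $w(x)=W$, and bit $i$ of $(c(x),K(x))$ is 1.
- **(E4)** $w(x)$ begins with $W$.
- **(E5)** $w(x)$ begins with $W\alpha$ for some letter $\alpha$ with $\chi(\beta,\alpha)=c$, where $c$ is a colour.

For each extra test $\varphi$, add a domain that receives an edge from exactly those core domains satisfying $\varphi$. Add $r$ more domains $y_1,\dots,y_r$, and give all added domains distinct nonzero $r$-bit codes. Put an edge from $y_i$ to each added domain whose $i$th code bit is 1.

There are $2^{\Theta(s^3)}$ core domains and $2^{O(s^3)}$ extra tests. So $r=O(s^3)$ suffices and $\log m=\Theta(s^3)$. The $r$ tests $\mathit{from}(y_i)$ either identify an added domain or show that the domain is core. Core domains are separated by (E3) and (E4). Hence $H$ is irreducible. On core domains, every test is identically 0, is an extra test, or is $\mathit{to}(y)$ or $\mathit{from}(y)$ for a core $y$.

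*The bound $D(H)\ge sg$.* We follow a path in an identifying tree, and suppose that it ends after fewer than $Lt$ tests. We maintain a prefix $P$ of a word $w$ and a list of letter–colour pairs, both initially empty. After every $t$ tests, we extend $P$ by a letter supplied by (P1) and clear the list. At the leaf, we extend $P$ once more by (P1) and complete it arbitrarily to $w\in\Lambda^L$. Note that $|P|<L$ whenever a test is made.

Each test of type (E3)–(E5) mentions a word $W$. For $\mathit{to}(y)$ and $\mathit{from}(y)$ with $y$ core, let $W=w(y)$. We list at most one pair per test.

- If $P$ is a proper prefix of $W$, list the next letter of $W$. Pair it with $c(y)$ if the test is $\mathit{from}(y)$, and with any colour otherwise.
- If the test is (E5) and $W=P$, list its own pair $(\beta,c)$.

This ensures $w\ne W$ whenever $|W|=L$. It also determines the value of each (E4) and (E5) test, and, for $\mathit{from}(y)$, whether the condition on $\chi$ in the edge rule holds. In each case the value is 0 if a pair was listed, and otherwise it can be read from $P$. We answer these three kinds of test with that value. We answer all other tests 0.

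Once $w$ is fixed, charge each (E1) test to its colour. Charge each $\mathit{to}(y)$ with $y$ core to $\chi(\alpha,\beta)$ if this is a colour, where $\alpha,\beta$ are the first differing letters of $w,w(y)$. Some colour $c$ receives at most $g-1$ charges.

Build a key as in Lemma 5.2. Zero the slots examined by (E1) tests charged to $c$, and store $h(y)$ for each $\mathit{to}(y)$ charged to $c$. Then choose a name that avoids the names and slots of all keys mentioned on the path, including those in (E2) tests. At least two names are available.

Either resulting domain $x=(c,K,w)$ follows the path. No mentioned $y$ hides from $x$, so the *from* answers are correct. Each $\mathit{to}(y)$ is 0, because either the condition on $\chi$ fails or $x$ hides from $y$. The (E1) tests are 0 by the choice of colour and slots, the (E2) tests by the choice of name, and the (E3) tests because $w\ne W$. The (E4) and (E5) answers are correct by construction. Two domains thus reach one leaf, a contradiction.

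*The batch procedure.* First spend $r$ tests per vertex to identify those in added domains. Then process the core vertices recursively, in groups whose words share a known prefix $P$. If $|P|=L$, the (E3) tests identify each vertex.

Suppose $|P|<L$. By (P3) and averaging, for any collection of pairs of distinct letters, some $\beta$ separates at least half of them. Hence the members of any set $Y$ of letters can be told apart by $O(s\log|Y|)$ tests of type (E5).

Scan the group, sorting it into buckets by next letter. Each bucket has a *leader*, and we ask both CNQs between every two current leaders. Between steps there are fewer than $B$ buckets. For each vertex, do the following.

1. Use $O(s\log B)$ tests to narrow the current bucket letters to at most one candidate, and check it by (E4). If it is confirmed, put the vertex in that bucket.
2. Otherwise find the letter with $O(s^2)$ tests, and open a new bucket led by this vertex.
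3. While there are $B$ buckets, find a positive CNQ between two leaders. One exists by (P2), applied to the leaders' colours, together with (F1). It reveals the colour of its source, since both letters are known. Identify that vertex by (E1) and then (E2), and remove it. Appoint a new leader, or close the bucket if it is empty.

After the scan, recurse on each remaining bucket.

A vertex pays $O(Ls\log B)=O(s^3)$ for step 1 over all levels, and $O(s^3)$ once to be identified. Appointing a leader costs $O(s^2+B)=O(s^3)$. In each recursive call, all but at most $B$ of the appointed leaders are identified in that call. The number of calls is at most the number of prefixes, which does not depend on $b$. The total cost is therefore $O(s^3b)+C_s$, where $C_s$ depends only on $s$.

For large $b$, Lemma 3.2 gives $A_b=O(s^3)$, while $A_1\ge sg=\Omega(s^4/\log s)$. Since $\log m=\Theta(s^3)$, the theorem follows. ∎

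## 6 Limits of Patience

### 6.1 Randomized Learners

The next proof adapts the usual embedding argument for direct sums [8] to queries with two endpoints.

**Theorem 6.1.** *For every $H$, we have $\tilde A_1(H)=R(H)$ and $\tilde A_*(H)\ge R(H)/2$. Moreover, $\sup_H\tilde A_1(H)/\tilde A_2(H)=2$.*

*Proof.* Lemma 3.2 gives $\tilde A_1\le R(H)$. Fix $0<\eta<1$. By the minimax theorem and a small perturbation, there is a distribution $\mu$ of full support under which every identifying tree has average depth at least $R(H)-\eta$. Draw the domains of the open vertices independently from $\mu$.

Fix an open vertex $u$, the learner's coins, and all other domains. Up to the first HTQ after $u$ arrives, the run is a tree of tests on $x_u$, whose leaves carry guesses. If some value of $x_u$ is guessed wrongly, then $u$ is missed with conditional probability at least $\mu_{\min}=\min_x\mu(x)$. Otherwise, deleting the tests whose answers are already implied yields an identifying tree that uses at most $\min\{\deg(u),m\}$ tests. Thus
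$$\mathbb E\min\{\deg(u),m\}\ge(R(H)-\eta)\Big(1-\frac{\Pr[u\text{ is missed}]}{\mu_{\min}}\Big).\tag{1}$$

For a fixed target and $n\in T$, let $Y_n$ be the expectation over the coins of $\frac1n\sum\min\{\deg(u),m\}$, where the sum is over open $u\le n$. Then $Y_n\le m$. If the learner has rate $\rho$, Lemma 3.3 gives $\limsup Y_n\le2\rho$.

By Lemma 3.3 and bounded convergence, $\mathbb E\,M(n)/n\to0$ for the random target as well. Summing (1) and applying the reverse Fatou lemma gives
$$(1-1/\ell)(R(H)-\eta)\le\limsup_{n\in T}\mathbb E\,Y_n\le2\rho .$$
Under SC-2, the factor 2 disappears. Let $\ell\to\infty$ and $\eta\to0$.

For tightness we use pooled testing [4]. Take domains $0,\dots,k$ and rights $1,\dots,k$, with $(x,a,y)$ an edge iff $a\in\{x,y\}$. The nonconstant tests are exactly the questions "$x=a$?". Domain 0 requires all of them, so $R(H)=k$. For two vertices, the $k$ queries $(u,a,v)$ reveal $\{x_u,x_v\}\setminus\{0\}$, and at most two more tests identify both. Hence $\tilde A_2\le(k+2)/2$. ∎

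**Proposition 6.2.** *For $m\ge3$, let $H$ be a directed cycle on $m-1$ domains together with an isolated domain, with one access right. Then $\tilde A_*(H)=A_1(H)=m-1$.*

*Proof.* We have $\tilde A_*\le A_1=D(H)\le m-1$. For the converse, repeat the preceding argument with a full-support $\mu$ that gives the isolated domain mass $1-\eta$.

A nonconstant test involves a partner in a cycle domain, and is positive on exactly one cycle domain. An identifying tree must therefore make $m-1$ such tests on the isolated domain. Count a query towards $\deg(u)$ only if $x_u$ is isolated and the other endpoint is in a cycle domain. Then (1) holds with $(1-\eta)(m-1)$ in place of $R(H)-\eta$, and no query is counted twice. So $\rho\ge(1-1/\ell)(1-\eta)(m-1)$. ∎

### 6.2 Deterministic Learners

We show that a low rate under any schedule yields a good way to classify a single vertex.

**Lemma 6.3.** *Let $d\ge81$ be an integer with $d>2A_*(H)$, and put $\gamma=d^{-1/2}$. For each set $S$ of at least two domains, one of the following holds.*

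*(a) Some test takes each of its two values on at least $\gamma|S|$ members of $S$.*

*(b) There are at most $d$ tests such that each combination of answers is shared by at most $3\gamma|S|$ members of $S$.*

*Proof.* Suppose (a) fails. Every test $\varphi$ then has a majority answer on $S$, and the set $N_\varphi\subseteq S$ on which it gives the other answer has size less than $\gamma|S|$. Some test is nonconstant on $S$, so $\gamma|S|>1$.

*Obstacles.* Fix a right $a$, and consider the $S\times S$ matrix $H(x,a,y)$. Its rows are *from* tests and its columns are *to* tests. Let $\theta_a$ be a bit that is the majority answer of at least half the columns. Call a row or column *typical* if its majority answer is $\theta_a$. Let $X_a^{\rm out}\subseteq S$ index the atypical rows, and let $X_a^{\rm in}\subseteq S$ index the atypical columns.

An entry in an atypical row and a typical column is a minority entry of one of the two. Thus $|X_a^{\rm out}|\cdot|S|/2<2\gamma|S|^2$. Since $4\gamma<1/2$, at least half the rows are typical too.

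Call the sets $N_\varphi$, $X_a^{\rm out}$ and $X_a^{\rm in}$ *obstacles*. We claim that
$$\text{for every subset }Z\text{ of an obstacle, some test }\varphi\text{ has }|Z\setminus N_\varphi|\le2\gamma|Z|.\tag{2}$$
This is trivial when $Z\subseteq N_\varphi$. If $Z\subseteq X_a^{\rm out}$, the rows in $Z$ contain at most $\gamma|S||Z|$ entries equal to $\theta_a$. Some typical column therefore contains at most $2\gamma|Z|$ of them, and this column is the required test. The case of $X_a^{\rm in}$ is symmetric.

*Case 1: some collection of at most $d$ obstacles covers all but at most one member of $S$.* Partition the covered members into at most $d$ sets, each inside an obstacle, and apply (2) to each. The minority sets of the resulting tests cover all but at most $1+2\gamma|S|<3\gamma|S|$ members. This bounds the number of members that give the majority answer to all these tests. Any other combination contains a minority answer, and so is shared by fewer than $\gamma|S|$ members. Hence (b) holds.

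*Case 2: every collection of at most $d$ obstacles leaves two members of $S$ uncovered.* We derive a contradiction by building an anchored target against an arbitrary deterministic admissible learner, under an arbitrary schedule.

Anchors are *decided* on arrival. Each open vertex arrives *undecided*, with an empty list of obstacles. CNQs are answered as follows.

- A query involving only decided vertices is answered truthfully.
- A query involving exactly one undecided vertex $u$, including a loop query, is a test $\varphi$ on $u$. Give the majority answer, and add $N_\varphi$ to the list of $u$.
- A query $(u,a,v)$ between distinct undecided vertices is answered $\theta_a$. Add $X_a^{\rm out}$ to the list of $u$, and add $X_a^{\rm in}$ to the list of $v$.

To *decide* $u$, choose $x_u\in S$ outside all obstacles on its list. Then revisit each earlier query $(u,a,v)$ with $v$ still undecided. In the list of $v$, replace the entry for that query by $N_{\mathit{from}(x_u,a)}$. Since $x_u\notin X_a^{\rm out}$, this test has majority answer $\theta_a$. The answer already given will therefore be true when $v$ is decided. Treat queries $(v,a,u)$ symmetrically. Replacements do not lengthen any list.

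Decide a vertex as soon as its list has $d$ entries. If two vertices reach $d$ together, decide them in turn. At an HTQ, decide all undecided vertices one at a time, giving each a domain different from its guess, and then answer truthfully. No list ever has more than $d$ entries, so two choices are always available.

All answers agree with the resulting target. Every open vertex is either missed or has degree at least $d$. By Lemma 3.3, the rate is at least $(1-1/\ell)d/2$. As $\ell$, the learner and the schedule were arbitrary, $A_*(H)\ge d/2$, contrary to hypothesis. ∎

**Theorem 6.4.** *For every $H$ and every integer $d\ge81$ with $d>2A_*(H)$,*
$$A_1(H)\le 4d\,\frac{\log m}{\log d}.$$

*Proof.* Identify a domain by applying Lemma 6.3 repeatedly to the set $S$ of remaining candidates. A step of type (a) uses one test and lowers $\ln|S|$ by at least $\gamma\ge(\ln d)/(4d)$. A step of type (b) uses at most $d$ tests and lowers $\ln|S|$ by at least $\ln(\sqrt d/3)\ge(\ln d)/4$. The total decrease is $\ln m$, so $D(H)\le4d\ln m/\ln d$. Apply Theorem 4.1. ∎

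**Corollary 6.5.** *Uniformly in $m\ge4$ and $b\ge1$, with $H$ ranging over summaries with at most $m$ domains and any number of rights,*
$$\sup_H\frac{A_1(H)}{A_b(H)}=\Theta\Big(\min\Big\{b,\frac{\log m}{\log\log m}\Big\}\Big),\qquad \sup_H\frac{A_1(H)}{A_*(H)}=\Theta\Big(\frac{\log m}{\log\log m}\Big).$$

*Proof.* Let $H$ have $m'\le m$ domains. Theorem 6.1 gives $A_*\ge\tilde A_*\ge\frac12\log m'$. Thus $d=\max\{81,\lfloor2A_*\rfloor+1\}$ satisfies $d=O(A_*)$ and $d\ge\log m'$. Theorem 6.4 gives
$$A_1/A_*=O(\log m'/\log d)=O(\log m/\log\log m).$$
Theorem 4.1 gives $1\le A_1/A_b\le b$.

For the lower bounds, take the largest $g$ for which the digraph of Theorem 5.3 has at most $m$ domains. Then $g=\Theta(\log m/\log\log m)$. Bounded values of $m$ are covered by $A_1/A_b\ge1$. ∎

Theorem 6.4 also shows that the saving is $O(1/\varepsilon)$ whenever $A_*(H)\ge m^\varepsilon$. *Delay brings a large saving only for policies whose cost is already far below the worst case.*

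## 7 Related Work

### 7.1 Active Learning

The protocol, the decision trees and the question studied here are due to Zhang and Fong [14]. They give upper bounds for two particular learners under SC-2. Learning a partition by same-part queries corresponds to a summary consisting of disjoint loops. It was studied by Reyzin and Srivastava [11], and Liu and Mukherjee [10] obtained tight bounds. Our results compare online and batched costs for arbitrary summaries.

The closest precedent for Theorem 6.4 is the bound of Moshkov and Hegedüs (see [7]). A class of $m$ concepts with extended teaching dimension $X\ge2$ can be learned with $O(X\log m/\log X)$ membership queries. We borrow its method of shrinking the candidate set against majority answers. That bound does not imply ours, because the batched rate can be much smaller than $X$. Indeed, the proof of Lemma 5.2 uses one fixed answer for each test, and so shows $X\ge sg$ for $H_{s,g}$. The additional ingredients in Lemma 6.3 are the atypical rows and columns and the deferred decisions.

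### 7.2 Direct Sums

Jain, Klauck and Santha [8] prove direct sum theorems for deterministic and randomized decision trees. Suruga [12] relates amortized query complexity to zero-error expected cost. In that standard model, each query reads one instance. The question has also been studied for queries that combine instances, including AND/OR queries [2] and parity queries [3]. Feder, Kushilevitz, Naor and Nisan [6] showed that amortization can help deterministic communication. In our setting, one digraph supplies both the tests on one instance and the queries on two.

The hiding relation is a variant of the tournaments without small dominating sets studied by Erdős [5]. The idea of solving one of two instances, with a tournament deciding which, appears in Ko's work on selective sets [9] and in the "choose" problem of Beimel et al. [1].

## 8 Conclusion and Future Work

We determined how far relaxing SC-2 to a fixed schedule can reduce the long-run cost of administering a finite domain-based policy. Two conclusions follow.

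1. For deterministic strategies, the largest saving is $\Theta(\log m/\log\log m)$, and batches of that size achieve it.
2. For randomized strategies, the saving is limited to a factor of 2, which reflects the two endpoints of a query.

Some questions remain open. With one access right, the largest deterministic saving lies between $\Omega((\log m)^{1/3}/\log\log m)$ and $O(\log m/\log\log m)$, and we do not know its order. Our extremal policies are artificial, so it would be useful to learn whether deployed policies gain from batching. Finally, we do not know how hard it is to compute or approximate $A_*(H)$.
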